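# Decoding Dependence and Queue Length in Relay Assisted Random Access with MPR under Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a half-duplex relay that helps $n\ge2$ saturated users reach a destination by slotted random access. The links have independent Rayleigh fading, and a packet is decoded when its SINR reaches a threshold $\gamma$. The existing analysis of the relay's queue treats the packets of a slot as decoded independently, although they interfere with each other. We ask when this is safe and how large the error can be. For symmetric users with no stronger interferer, we prove that the number of packets decoded by a receiver is distributed exactly as a sum of $\min\{n,\lceil1/\gamma\rceil\}$ independent Bernoulli variables. For a stable relay, the independent model stochastically overestimates the queue length whenever, at each receiver, the mean powers of any three distinct users satisfy $(1-\gamma)g_k\le g_i+g_j$. For arbitrary powers, the true average queue length lies between $2/3$ and $(n+2)/4$ times the predicted one. The factor $(n+2)/4$ is best possible for every $n$.

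**Keywords:** Relay, MPR, Multiple Access, Negative Dependence, Real Zeros

## 1. Introduction

This work concerns the network of Pappas, Ephremides and Traganitis [1], in which a relay stores and forwards the packets that it decodes and the destination misses. Both receivers have multi-packet reception (MPR). In [1], the probability that several packets enter the relay together is obtained by multiplying the success probabilities of the links. The same product appears in the full-duplex extension [2] and in the arrival distribution of [3]. It is an approximation: for $\gamma\ge1$ a receiver decodes at most one packet per slot, while the product allows any number. Stability and throughput depend only on means and are unaffected, but the queue length and the delay are affected. We ask whether the product errs on the safe side, and by how much it can be wrong.

General MPR models [4, 5] take the joint reception law as an input. The closest work on the law produced by an SINR threshold is that of Zanella and Zorzi [6], who give an expression for the distribution of the number of captured packets. With equal mean powers, no noise and a fixed number of transmitters, the normalized received powers are uniform spacings. In that case the distribution goes back to Stevens [7], and negative dependence is classical [8, 9]. On the other hand, shared interferers are known to create positive correlation [10]. Both effects are present here, since two users compete with each other and also gain together when a third user fades. We know of no earlier result that decides their net effect on the relay's queue, or that gives the Bernoulli representation below.

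We keep the assumptions of [1]: saturated users, a half-duplex relay, independent Rayleigh fading, and threshold decoding without interference cancellation. All statements about the queue refer to a stable relay in steady state.

We obtain three results.

- **Symmetric users (Theorem 1).** If no interferer is stronger than the users, the number of decoded packets has the law of the number of successes on $\min\{n,\lceil1/\gamma\rceil\}$ independent erasure channels. This holds for every noise power and every common transmission probability. One interferer that is stronger by any fixed factor can destroy the property (Proposition 2).
- **A safe region (Theorem 2).** If the mean powers satisfy a relaxed triangle inequality at each receiver, the independent model bounds every tail probability of the queue length and of the relay's delay from above. This covers both cases treated in [1], and all networks whose mean powers at each receiver are within 3 dB of each other.
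- **The worst case (Theorem 3).** Over all networks with $n\ge2$ users, the supremum of the ratio of the true to the predicted average queue length is exactly $(n+2)/4$.

The model is set out in Section 2. Section 3 treats the queue and then, in turn, two users, symmetric users and non-symmetric users. Section 4 evaluates examples, and Section 5 concludes.

## 2. System Model

### 2.1. Network Model

There are $n\ge2$ users, a relay $0$ and a destination $d$. In every slot user $i$ transmits with probability $q_i\in(0,1]$, and a non-empty relay transmits with probability $q_0\in(0,1]$. All these decisions are independent. The relay has an infinite first-in first-out buffer, has no traffic of its own, and receives only when it is silent.

Consider a slot in which the relay is silent, and let $T$ be the set of transmitting users. Let $I_i^0$ and $I_i^d$ indicate that the packet of user $i$ is decoded at the relay and at the destination, respectively. The number of packets stored is
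$$X=\sum_{i\in T}I_i^0(1-I_i^d).$$
As in [1], we put $\lambda_0=\mathbb EX$ and $\lambda_1=(1-q_0)\lambda_0$, and $\mu$ is the probability that a non-empty relay delivers a packet in a slot. We assume the stability condition $\rho=\lambda_1/\mu<1$ of [1], and we write $Q$ for the stationary queue length.

In the *independent model*, the indicators are replaced, conditionally on $T$, by independent indicators with the same means. Its quantities carry a tilde. For two users and for symmetric users, this is the Markov chain of [1]. The two models share $\lambda_0$, $\lambda_1$ and $\mu$.

We write $A\le_{st}B$ if $P(A>x)\le P(B>x)$ for all $x$, and $A\le_{cx}B$ if $\mathbb E\phi(A)\le\mathbb E\phi(B)$ for all convex $\phi$.

### 2.2. Physical Layer Model

Fix a receiver with noise power $\eta\ge0$ and threshold $\gamma>0$. The power $W_i$ received from transmitter $i$ is exponential with mean $g_i>0$, independently over links and slots. The packet of $i\in T$ is decoded if and only if
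$$W_i\ge\gamma\Big(\eta+\sum_{k\in T\setminus\{i\}}W_k\Big).$$
With $t=1+1/\gamma$ and $S=\sum_{k\in T}W_k$, this reads $tW_i\ge\eta+S$. All parameters may differ between the two receivers, and we attach the labels $0$ and $d$ when needed.

Given $T$, let $r_i$ be the probability that user $i$ is decoded, and let $f_i=1-r_i$. Let $r_{ij}$ be the probability that $i$ and $j$ are both decoded, and $f_{ij}$ the probability that both fail. Their covariance is
$$C_{ij}=r_{ij}-r_ir_j=f_{ij}-f_if_j.$$

The following is the usual computation for spacings, with noise and unequal means included.

**Lemma 1.** *Let $B\subseteq T$ have $k\ge1$ elements. Given $T$, the probability that all packets of $B$ are decoded is zero if $k\ge t$. Otherwise it equals*
$$\frac{t}{t-k}\,e^{-c\eta}\prod_{l\in T}\frac1{1+cg_l},\qquad\text{where } c=\frac1{t-k}\sum_{i\in B}\frac1{g_i}.\tag{1}$$

*Proof.* Summing the decoding conditions gives $t\sum_{i\in B}W_i\ge k(\eta+S)$. If $k\ge t$, then $k\ge2$ and all these conditions must be equalities, which has probability zero.

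If $k<t$, put $Z_i=W_i-(\eta+S)/t$ for $i\in B$, and $Z_l=W_l$ otherwise. The inverse map is $W_i=Z_i+(\eta+\sum_lZ_l)/(t-k)$ for $i\in B$. It takes the nonnegative orthant onto the event and has Jacobian $t/(t-k)$. Moreover,
$$\sum_lW_l/g_l=c\eta+\sum_l(c+1/g_l)Z_l.$$
Integrating the density gives (1). ∎

## 3. Analysis

We first reduce the comparison of the two queues to a comparison of $X$ with $\tilde X$. We then carry out the latter for two users, for symmetric users and for arbitrary users.

### 3.1. The relay's queue

The next statement is a Pollaczek–Khinchine representation, which we use in the standard way for comparing queues [11].

**Proposition 1.** *The average queue length is*
$$\mathbb EQ=\frac{\mu\,\mathbb E[X(X+1)]}{2(\mu-\lambda_1)(\mu-\lambda_1+\lambda_0)}.\tag{2}$$
*If $X\le_{cx}\tilde X$, then $Q\le_{st}\tilde Q$, and the same order holds for the time that a stored packet spends at the relay.*

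*Proof.* Let $s_j=P(Q=j)$. Balancing the flow between the states below $j$ and the remaining states gives
$$\mu s_j=s_0P(X\ge j)+(1-q_0)\sum_{i=1}^{j-1}s_iP(X\ge j-i),\qquad j\ge1.\tag{3}$$
Define $Y$ by $P(Y=j)=P(X\ge j)/\lambda_0$ for $j\ge1$, and let $U(z)=\mathbb Ez^Y$. Then (3) and normalization give
$$s_0=\frac{\mu-\lambda_1}{\mu-\lambda_1+\lambda_0},\qquad \mathbb E[z^Q\mid Q>0]=\frac{(1-\rho)U(z)}{1-\rho U(z)}.\tag{4}$$
Thus, given $Q>0$, the queue length is the sum of a geometric number of independent copies of $Y$. Since $\mathbb EY=\mathbb E[X(X+1)]/(2\lambda_0)$, we obtain (2).

Next, $P(Y>j)=\mathbb E(X-j)^+/\lambda_0$, so $X\le_{cx}\tilde X$ implies $Y\le_{st}\tilde Y$. The models share $s_0$ and $\rho$, and hence $Q\le_{st}\tilde Q$.

Finally, the right side of (3) is the rate at which packets are stored in position $j$. The position of a stored packet therefore has the law of $Q$ given $Q>0$. From position $j$, the delay is a sum of $j$ independent geometric times of mean $1/\mu$, so the delays are ordered too. ∎

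With $\tilde X$ in place of $X$ and symmetric users, (2) is the $n$-user formula of [1].

### 3.2. Two-user case

Let $T=\{1,2\}$. If $\gamma\ge1$ then $r_{12}=0$. If $\gamma<1$, Lemma 1 gives
$$\frac{r_{12}}{r_1r_2}=(1-\gamma^2)\exp\left(-\frac{\eta\gamma^2}{1-\gamma}\Big(\frac1{g_1}+\frac1{g_2}\Big)\right)<1.$$
Hence $C_{12}<0$ at both receivers, and
$$P(X=2\mid T)=r^0_{12}f^d_{12}<r_1^0r_2^0f_1^df_2^d=P(\tilde X=2\mid T).$$
The models agree when $|T|\le1$. Since $X$ and $\tilde X$ take values in $\{0,1,2\}$ and have equal means, $X\le_{cx}\tilde X$. By Proposition 1, the independent model is always conservative for two users.

### 3.3. N-symmetric users

The binomial law used in [1] is not exact. Nevertheless, the true law can be built from independent trials, provided that we allow fewer trials with unequal success probabilities.

**Theorem 1.** *Fix a receiver with $\eta\ge0$ and $\gamma>0$. Let $n\ge1$ users have the same mean power $g$ and transmit independently with the same probability $q\in(0,1]$. Allow finitely many further interferers, with mean powers at most $g$, that transmit independently with arbitrary probabilities. Then the number $N$ of packets decoded from the $n$ users is distributed as a sum of*
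$$K=\min\{n,\lceil1/\gamma\rceil\}$$
*independent Bernoulli variables.*

The proof counts sign changes, with zero terms deleted. We use two classical variation-diminishing facts [12].

- **(V1)** If all minors of a matrix $A$ are nonnegative, then $Av$ has no more sign changes than $v$. Nonnegative bidiagonal matrices and the matrix of binomial coefficients have this property. It is preserved by transposition, positive diagonal scaling and direct sums.
- **(V2)** If $H$ is continuous on $[0,\infty)$ and decays exponentially, then $\sigma\mapsto\int_0^\infty u^{\sigma-1}H(u)\,du$ has no more sign changes on $(0,\infty)$ than $H$ has.

Fact (V1) also holds for infinite sequences when the series defining $Av$ converge, because finitely many strict signs survive a sufficiently long truncation.

**Lemma 2.** *Let $K\ge1$ be an integer, let $t>K$, and put $y_k=t-k$. Let $\nu$ be a finite nonnegative measure with compact support in $[0,\infty)$, and set*
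$$\Phi(y)=\exp\Big(-\int\frac{\nu(db)}{y+b}\Big).\tag{5}$$
*Then the polynomial $\sum_{k=0}^K\binom Kk y_k^{K-1}\Phi(y_k)\,w^k$ has only real zeros.*

*Proof.* We can approximate $\nu$ by finitely many atoms, and
$$e^{-c/(y+a)}=\lim_{l\to\infty}\Big(\frac{y+a}{y+a+c/l}\Big)^l.$$
A nonzero limit of polynomials of degree at most $K$ with only real zeros has only real zeros. It is therefore enough to treat
$$\Phi(y)=\prod_{i=1}^L\frac{y+a_i}{y+b_i},\qquad 0\le a_1\le\dots\le a_L,\quad b_i>a_i.$$

For $h=(h_0,\dots,h_K)$ and $x\ge0$, define
$$D_j(h,x)=\sum_{k=0}^K\frac{h_k}{(y_k+x)^j},\qquad j=0,1,2,\dots$$
Let $V(h,x)$ be the number of sign changes of this sequence. It has three properties.

*(i) If $x<x'$, then $V(h,x)\le V(h,x')$.* The term $D_0$ does not depend on $x$. For $j\ge1$, the binomial series gives
$$D_j(h,x)=\sum_{l\ge j}\binom{l-1}{j-1}(x'-x)^{l-j}D_l(h,x').$$
The series converges because $x'-x<y_k+x'$. Now apply (V1).

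*(ii) If $b>a\ge0$ and $h'_k=h_k(y_k+a)/(y_k+b)$, then $V(h,a)\le V(h',a)$.* This follows from (V1) and the identity
$$D_j(h,a)=D_j(h',a)+(b-a)D_{j+1}(h',a).$$

*(iii) If $h\ne0$, then $\sum_kh_kv^k$ has at least $V(h,x)$ positive zeros.* The function $G(\sigma)=\sum_kh_k(y_k+x)^{-\sigma}$ is continuous at $0$ and satisfies $G(j)=D_j(h,x)$. It thus has at least $V(h,x)$ sign changes on $(0,\infty)$. For $\sigma>0$,
$$\Gamma(\sigma)G(\sigma)=\int_0^\infty u^{\sigma-1}e^{-(t+x)u}\sum_kh_ke^{ku}\,du,$$
and (V2) proves the claim.

Now take $h_k=(-1)^k\binom Kky_k^{K-1}$. For $0\le j\le K-1$, the number $D_j(h,0)$ is a $K$-th difference of a polynomial of degree less than $K$, so it vanishes. The linear map from $h$ to $(D_0,\dots,D_K)$ has an invertible Vandermonde matrix, and hence $D_K(h,0)\ne0$. By the same invertibility, there are vectors $h^\varepsilon\to h$ for which $D_0(h^\varepsilon,0),\dots,D_K(h^\varepsilon,0)$ strictly alternate in sign. Thus $V(h^\varepsilon,0)\ge K$.

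For $i=1,\dots,L$ in this order, move $x$ to $a_i$ by (i), and then multiply by the $i$-th factor of $\Phi$ by (ii). No step decreases $V$. By (iii), the polynomial $\sum_kh_k^\varepsilon\Phi(y_k)v^k$ has $K$ positive zeros. Letting $\varepsilon\to0$ and putting $w=-v$ completes the proof. ∎

*Proof of Theorem 1.* Scale the powers and the noise so that $g=1$. Note that $K$ is the largest integer with $K\le n$ and $K<t$. Let $P_k$ be the probability that $k$ specified users all transmit and are all decoded. By Lemma 1,
$$\mathbb E(1+w)^N=\sum_{k=0}^K\binom nkP_kw^k.$$
Write $y=t-k$. Averaging (1) over $T$ gives, for $0\le k\le K$,
$$P_k=q^k\Big(\frac yt\Big)^{k-1}\Big(1-\frac{qk}t\Big)^{n-k}e^{-\eta k/y}\prod_l\frac{y+(1-q_l)g_lk}{y+g_lk},\tag{6}$$
where $l$ runs over the further interferers. We show that the polynomial has only real zeros by bringing its coefficients into the form of Lemma 2. By continuity we may assume that every $g_l<1$. The symbol $\propto$ hides positive factors that do not depend on $k$.

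*The noise.* We have $e^{-\eta k/y}\propto e^{-\eta t/y}$. This has the form (5), with an atom at $0$.

*The interferers.* Put $g_l'=(1-q_l)g_l$. The $l$-th factor in (6) is proportional to $(y+a_l)/(y+b_l)$, where
$$a_l=\frac{g_l't}{1-g_l'}\le b_l=\frac{g_lt}{1-g_l}.$$
This has the form (5), with Lebesgue measure on $[a_l,b_l]$.

*The remaining factors.* Put $a=t/q-t\ge0$. Since $\binom nk\propto\binom Kk\big/\prod_{j=K+1}^n(j-k)$, we have
$$\binom nkq^k\Big(\frac yt\Big)^{k-1}\Big(1-\frac{qk}t\Big)^{n-k}\propto\binom Kky^{K-1}\Big(\frac{y+a}y\Big)^{n-t+y}\prod_{j=K+1}^n\frac y{y+j-t}.$$
Every $j$ in the product satisfies $j\ge t$. For $b\ge0$, the number of these $j$ with $j-t>b$ is $\lceil n-t-b\rceil^+$. Therefore
$$\log\prod_{j=K+1}^n\frac y{y+j-t}=-\int_0^\infty\frac{\lceil n-t-b\rceil^+}{y+b}\,db.$$
Also,
$$(n-t+y)\log\frac{y+a}y=a+\int_0^a\frac{n-t-b}{y+b}\,db.$$
Together, these two factors are proportional to a function of the form (5) with
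$$\nu(db)=\Big(\lceil n-t-b\rceil^+-(n-t-b)\mathbf 1_{\{b<a\}}\Big)db.$$
This density has compact support, and it is nonnegative because $\lceil x\rceil^+\ge\max\{x,0\}$.

We add the measures and apply Lemma 2. It follows that $\mathbb Ez^N$, which has degree $K$, has only real zeros. They are nonpositive, because the coefficients are nonnegative. Hence $\mathbb Ez^N=\prod_{i=1}^K(1-\pi_i+\pi_iz)$ with $\pi_i\in(0,1]$. ∎

Theorem 1 also describes the set of decoded users. That set is exchangeable, and an exchangeable set whose size has a generating polynomial with only real zeros is strongly Rayleigh, and hence negatively associated [13]. Thus increasing functions of the decoding indicators of disjoint groups of the $n$ users are never positively correlated.

The representation carries over to the packets stored by the relay.

**Corollary 1.** *Suppose that at each receiver all users have the same mean power. Given $|T|=m\ge1$, the batch $X$ is distributed as a sum of at most $\min\{m,\lceil1/\gamma_0\rceil\}$ independent Bernoulli variables.*

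*Proof.* Let $u_k$ be the probability that $k$ specified members of $T$ are all decoded at the relay. Let $v_k$ be the probability that they all fail at the destination. By Theorem 1 with $q=1$, the polynomials
$$\sum_k\binom mku_kw^k=\mathbb E(1+w)^{N^0},\qquad\sum_k\binom mkv_kw^k=\mathbb E(1+w)^{m-N^d}$$
have only negative zeros. The Schur–Szegő composition theorem [14] states that $\sum_k\binom mku_kv_kw^k$ then has only real zeros. (Degrees below $m$ are covered by inserting factors $1+\varepsilon w$ and letting $\varepsilon\to0$.) The receivers are independent given $T$, so this polynomial is $\mathbb E[(1+w)^X\mid T]$. Its degree is at most $\min\{m,\lceil1/\gamma_0\rceil\}$. ∎

The restriction on the interferers matters in this network. In [1], a transmitting relay reaches the destination with $\beta>1$ times the mean power of a user.

**Proposition 2.** *For every $\beta>1$ there are $n$ and $\gamma$ such that, with $q=1$, $\eta=0$ and one always active interferer of mean power $\beta g$, the number $N$ is not distributed as a sum of independent Bernoulli variables.*

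*Proof.* Let $\delta=\beta-1$ and $t>n$. By (1), $P_k=\psi(k/t)$, where $\psi(u)=(1-u)^n/(1+\delta u)$. Inclusion–exclusion gives
$$P(N=j)=\binom nj\sum_{l=0}^{n-j}(-1)^l\binom{n-j}l\psi\Big(\frac{j+l}t\Big).$$
As $t\to\infty$, it follows that $t^{n-j}P(N=j)\to(n!/j!)\,c_{n-j}$, where $c_i$ is the coefficient of $u^i$ in $\psi(-u)$. Here
$$c_n=\beta^n,\qquad c_{n-1}=\frac{\beta^n-1}\delta,\qquad c_{n-2}=\frac{\beta^n-1-n\delta}{\delta^2}.$$
Consequently
$$\lim_{t\to\infty}\frac{P(N=1)^2}{2P(N=0)P(N=2)}=\frac{(\beta^n-1)^2}{\beta^n(\beta^n-1-n\delta)}=1+O(n\beta^{-n}).$$
For a polynomial of degree $n$ with only real zeros, Newton's inequality requires this ratio to be at least $n/(n-1)$. The requirement fails if we take $n$ large and then $t$ large. ∎

### 3.4. N non-symmetric users

We now allow arbitrary transmission probabilities and unequal mean powers. The relay stores nothing while it transmits, so only the powers of the users enter the following condition.

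**Theorem 2.** *Suppose that each receiver, with its own threshold and mean powers, satisfies*
$$(1-\gamma)\,g_k\le g_i+g_j\qquad\text{for all distinct users }i,j,k.\tag{7}$$
*Then $X\le_{cx}\tilde X$. Hence, for a stable relay, the queue length and the time spent at the relay are stochastically no larger than in the independent model.*

Condition (7) is empty for $n=2$ and automatic for $\gamma\ge1$. For $\gamma<1$ it holds whenever $\max_ig_i/\min_ig_i\le2/(1-\gamma)$, and in particular for symmetric users.

*Proof.* Fix $T$, a receiver and $i\in T$. We first show that conditioning on $I_i=1$ can be realized by only turning other successes into failures. In the terminology of [9], the indicators are negatively related.

Put $\kappa_k=1+\gamma g_k/g_i$. Given $I_i=1$, the joint density factorizes in the variables $W_k$, $k\ne i$, and the excess $W_i-\gamma(\eta+\sum_{k\ne i}W_k)$. These variables are independent exponentials with means $g_k/\kappa_k$ and $g_i$, respectively. So if $W$ has the unconditional law, then
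$$W_k'=\frac{W_k}{\kappa_k}\quad(k\ne i),\qquad W_i'=W_i+\gamma\Big(\eta+\sum_{k\ne i}W_k'\Big)$$
has the conditional law. A user $j\ne i$ is decoded under $W'$ exactly when
$$(1-\gamma)\frac{W_j}{\kappa_j}\ge\gamma\Big(\eta+\frac{W_i}{1+\gamma}+\sum_{k\ne i,j}\frac{W_k}{\kappa_k}\Big).\tag{8}$$
If $\gamma\ge1$, this has probability zero. If $\gamma<1$, multiply (8) by $\kappa_j/(1-\gamma)$. Inside the bracket, the coefficients of $\eta$, $W_i$ and $W_k$ become
$$\frac{\kappa_j}{1-\gamma},\qquad\frac{\kappa_j}{1-\gamma^2},\qquad\frac{\kappa_j}{(1-\gamma)\kappa_k}.$$
The first two exceed one, and the third is at least one by (7). So (8) implies that $j$ is also decoded under $W$.

We now replace the indicators one at a time, as is done for negatively associated variables in [15]. Let $i\in A\subseteq T$ and $R=\sum_{j\in A\setminus\{i\}}I_j$. For convex $\phi$, the difference $\Delta\phi(x)=\phi(x+1)-\phi(x)$ is nondecreasing. The coupling gives
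$$\mathbb E\phi(R+I_i)=\mathbb E\phi(R)+r_i\,\mathbb E[\Delta\phi(R)\mid I_i=1]\le\mathbb E\phi(R)+r_i\,\mathbb E\Delta\phi(R)=\mathbb E\phi(R+\tilde I_i),$$
where $\tilde I_i$ is independent of $R$. The function $x\mapsto\mathbb E\phi(x+\tilde I_i)$ is again convex. By induction, $\sum_{j\in A}I_j\le_{cx}\sum_{j\in A}\tilde I_j$ for every $A\subseteq T$. The same holds for the numbers of failures in $A$, since $x\mapsto\phi(|A|-x)$ is convex.

Given $T$, the two receivers are independent. Condition on $I^d$ and replace $I^0$ by $\tilde I^0$ in the definition of $X$. Then condition on $\tilde I^0$ and replace $I^d$ by $\tilde I^d$. Neither step decreases the expectation of a convex function. Averaging over $T$ gives $X\le_{cx}\tilde X$, and Proposition 1 gives the rest. ∎

To see what happens outside (7), fix distinct $i,j\in T$, assume $\gamma<1$, and define
$$M(s)=e^{\eta s}\prod_{k\in T\setminus\{i,j\}}(1+sg_k),\qquad x_i=\frac\gamma{g_i},\qquad x_j=\frac\gamma{g_j}.$$
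Lemma 1 gives
$$r_i=\frac1{(1+x_ig_j)M(x_i)},\qquad\frac{r_{ij}}{r_ir_j}=(1-\gamma^2)\,\frac{M(x_i)M(x_j)}{M\big(\frac{x_i+x_j}{1-\gamma}\big)}.\tag{9}$$
The noise contributes a factor of at most one to this ratio. A third user $k$ contributes the factor
$$\frac{(1+x_ig_k)(1+x_jg_k)}{1+(x_i+x_j)g_k/(1-\gamma)},$$
which exceeds one exactly when $(1-\gamma)g_k>g_i+g_j$. If (7) fails for a triple, then sufficiently many active users of mean power $g_k$ make $i$ and $j$ positively correlated. In this sense (7) is the exact threshold at a receiver.

The next lemma limits the positive correlation.

**Lemma 3.** *Fix $T$, a receiver and distinct $i,j\in T$. Put $u=\sqrt{r_ir_j}$ and $v=\sqrt{f_if_j}$. Then:*

*(a) $C_{ij}\le0$ if $i$ or $j$ has the largest mean power in $T$;*

*(b) $C_{ij}\le f_i/4$;*

*(c) $r_{ij}\le u(1+u)/2$ and $f_{ij}\le v(1+v)/2$.*

*Proof.* If $\gamma\ge1$, then $r_{ij}=0$ and $C_{ij}\le0$, and all three claims follow. Let $\gamma<1$. In case (a) every factor of the ratio in (9) is at most one, which proves (a).

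The function $M$ is nondecreasing and convex with $M(0)=1$. Therefore
$$M\Big(\frac{x_i+x_j}{1-\gamma}\Big)\ge M(x_i+x_j)\ge M(x_i)+M(x_j)-1.$$
By (9), $f_i\ge1-1/M(x_i)$, and likewise for $j$. It follows that
$$\frac{r_{ij}}{r_ir_j}\le\frac1{1-(1-1/M(x_i))(1-1/M(x_j))}\le\frac1{1-f_if_j}.$$
Equivalently,
$$C_{ij}\le\frac{r_ir_jf_if_j}{1-f_if_j}=\frac{u^2v^2}{1-v^2}.\tag{10}$$
Since $1-f_if_j\ge r_i$, we get $C_{ij}\le f_ir_jf_j\le f_i/4$, which is (b).

The Cauchy–Schwarz inequality gives $u+v\le1$. Substituting $v\le1-u$ and $u\le1-v$ in (10) gives, respectively,
$$C_{ij}\le\frac{u(1-u)^2}{2-u}\le\frac{u(1-u)}2,\qquad C_{ij}\le\frac{v^2(1-v)}{1+v}\le\frac{v(1-v)}2.$$
Adding $u^2$ to the first bound and $v^2$ to the second proves (c). ∎

**Theorem 3.** *For $n\ge2$ users, a stable relay, and arbitrary mean powers, thresholds, noise powers and transmission probabilities,*
$$\frac23\le\frac{\mathbb EQ}{\mathbb E\tilde Q}\le\frac{n+2}4.$$
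*For every $n$ the upper bound is the supremum of the ratio. This remains true if the receivers have a common threshold and every user has a stronger link to the relay than to the destination.*

*Proof.* By (2), the ratio equals $\mathbb E[X(X+1)]/\mathbb E[\tilde X(\tilde X+1)]$, so it suffices to prove the two bounds conditionally on $T$. The models agree if $|T|\le1$, so let $m=|T|\ge2$. Put
$$p_i=r_i^0f_i^d,\qquad p_{ij}=r_{ij}^0f_{ij}^d,\qquad \ell=\sum_{i\in T}p_i.$$
Given $T$, we have
$$\mathbb E[X(X+1)]=2\ell+2\sum_{i<j}p_{ij},\qquad\mathbb E[\tilde X(\tilde X+1)]=2\ell+2\sum_{i<j}p_ip_j.\tag{11}$$

*Lower bound.* The first quantity in (11) is at least $2\ell$, and it is at least $\ell^2+\ell$ by Jensen's inequality. The second is at most $(\ell^2+\ell)+\ell$, and hence at most $3/2$ times the first.

*Upper bound.* Label the members of $T$ so that user $1$ has the largest mean power at the relay. By Lemma 3(a) and (b), for $j\ne1$,
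$$p_{1j}-p_1p_j\le r_1^0r_j^0C_{1j}^d\le p_1/4.$$
At least one of the $m-1$ pairs $\{1,j\}$ contains a user with the largest mean power at the destination. For that pair $C_{1j}^d\le0$. Therefore
$$\sum_{j\ne1}(p_{1j}-p_1p_j)\le(m-2)\,p_1/4.\tag{12}$$

For a pair $i,j\ne1$, put $u=(r_i^0r_j^0)^{1/2}$ and $v=(f_i^df_j^d)^{1/2}$, so that $uv=\sqrt{p_ip_j}$. Lemma 3(c) and the inequality $(1-u)(1-v)\ge0$ give
$$p_{ij}\le\frac{uv(1+u)(1+v)}4\le\frac{uv(1+uv)}2.$$
Hence $p_{ij}-p_ip_j\le uv/2\le(p_i+p_j)/4$. Every user other than $1$ lies in $m-2$ such pairs. Together with (12), this yields
$$\sum_{i<j}(p_{ij}-p_ip_j)\le(m-2)\,\ell/4.$$
The second quantity in (11) is at least $2\ell$. The ratio of the two is thus at most $1+(m-2)/4\le(n+2)/4$.

*Sharpness.* Fix $c>0$. Let all $q_i=1$, let both noise powers equal $1$, and let both thresholds equal $\varepsilon$. Choose
$$g_1^0=c/\varepsilon,\quad g_1^d=1,\qquad g_i^0=1,\quad g_i^d=\varepsilon^2\quad(i\ge2),$$
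and take $q_0$ close enough to one for stability. Write each received power as its mean times a unit exponential, and call these exponentials $E_i$ at the relay.

Almost surely, for all small $\varepsilon$, the destination decodes user $1$ and no other user, while the relay decodes user $i\ge2$ exactly when $E_i>cE_1$. Hence, as $\varepsilon\to0$, we have $p_1\to0$, and for distinct $i,j\ge2$,
$$p_i\to\frac1{1+c},\qquad p_{ij}\to\frac1{1+2c}.$$
By (11),
$$\frac{\mathbb EQ}{\mathbb E\tilde Q}\to\frac{2+(n-2)(1+c)/(1+2c)}{2+(n-2)/(1+c)}.\tag{13}$$
The right side tends to $(n+2)/4$ as $c\to\infty$. ∎

The two models have the same arrival rate. By Little's law, Theorem 3 also holds for the average delay at the relay.

## 4. Numerical Results

The values in this section are evaluations of the formulas above.

### 4.1. The relay's queue for two users

Take two symmetric users with $q=1$, $\gamma_0=1$ and $\eta_0=0$, in the limit where the direct links always fail. Then $X=1$, whereas $\tilde X$ is binomial with parameters $2$ and $1/2$. The independent model overestimates the average queue length by 25%.

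The error in the tail is much larger. For $\rho=0.1$, (4) gives
$$P(Q>j\mid Q>0)=10^{-j},\qquad P(\tilde Q>j\mid\tilde Q>0)=\tfrac{18}{13}\,5^{-j}-\tfrac5{13}\,(-8)^{-j}.$$
At $j=5$ the prediction is too large by a factor of about 45.

### 4.2. The equivalent erasure channels

Take three symmetric users with $\gamma=1/2$, no noise and no other interferer. For $q=1$, (6) gives $\mathbb E(1+w)^N=(1+w)(1+w/3)$. The receiver thus acts as two erasure channels with success probabilities $1$ and $1/3$. The independent model uses three channels with success probability $4/9$. It assigns total probability $0.26$ to the outcomes $N=0$ and $N=3$, which never occur. For $q=1/2$, the two success probabilities are $(25\pm\sqrt{241})/48$, or about $0.844$ and $0.197$.

### 4.3. The impact of a strong user

For $n=10$ the bound of Theorem 3 equals $3$, and the limit (13) takes the following values.

| $c$ | 1 | 5 | 20 | 100 |
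|---|---|---|---|---|
| $\mathbb EQ/\mathbb E\tilde Q$ | 1.22 | 1.91 | 2.56 | 2.90 |

The weak users reach the relay together whenever the strong user fades. The independent model spreads these arrivals over many slots and so misses the bursts.

## 5. Conclusions

We studied the dependence between decoding events in the relay network of [1], under Rayleigh fading and threshold decoding. For symmetric users with no stronger interferer, the number of decoded packets is distributed as a sum of independent Bernoulli variables. Under the triangle condition (7), the independent model is conservative for the whole distribution of the queue length and of the relay's delay. Without that condition, it can underestimate the average queue length by a factor arbitrarily close to $(n+2)/4$, and never by more. We do not claim that the lower constant $2/3$ is sharp, or that (7) is necessary for the ordering in a given network.

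It remains open whether Theorem 1 holds for users with equal powers and unequal transmission probabilities. Other directions are Nakagami fading and the full-duplex relay of [2], where arrivals and departures share a slot.
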